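\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Eu}{\mathsf{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}_1}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Slow Dynamics of Diffusion Schr\"odinger Bridge\\ with Applications to Forgetting and Its Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reversing a diffusion repeatedly, and restarting it alternately from two prescribed distributions, converges to a Schr\"odinger Bridge (SB). The Diffusion SB (DSB) algorithm of De Bortoli et al.\ runs this recursion on Euler chains with step size $\gamma$. Its convergence theory concerns the idealized recursion, and in practice it is observed to forget its reference process. We determine what the discretized algorithm computes, for smooth positive marginals and gradient references on the torus. After $n=O(1/\gamma)$ iterations it is within $O(\gamma+\kappa^n)$, $\kappa<1$, of the SB for a \emph{different} reference, whose potential solves an explicit nonlinear heat equation at time $n\gamma$. Forgetting therefore occurs even with exact regressions. For a Brownian reference and any marginals that are not both uniform, the error in the entropic transport plan falls to $O(\gamma\log(1/\gamma))$ and then grows like $n\gamma$ until it is of order one, while the marginals stay accurate. The equilibria of the heat equation do not depend on the reference. Adding one term of order $\gamma^2$ to the backward step makes the true SB the global attractor of the equation, so that the algorithm forgets its initialization instead.
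\end{abstract}

\section{Introduction}

\emph{Diffusion Schr\"odinger Bridge} (DSB) \cite{dsb} approximates entropic optimal transport between two distributions from samples; see also \cite{vargas}. It alternates two regressions. One learns the time reversal of a chain started from the data, and the other learns the time reversal of a chain started from the prior. If both reversals were exact, this would be Iterative Proportional Fitting (IPF). On a compact space IPF converges geometrically to the SB \cite{cgp}, and on the torus so do the gradients of its potentials \cite{greco}.

The reversals are not exact, even with unlimited data and model capacity, because the reversal of an Euler chain is not an Euler chain. Moreover, the reference process enters DSB only through the initialization, so the algorithm has no means of restoring it. A loss of the reference has been observed numerically and is called \emph{forgetting} \cite{cat}. It was a motivation for the later methods based on Markovian projections \cite{dsbm}; see also \cite{peluchetti}. We identify the equation that governs it. Our contributions are the following.

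\textbf{A heat equation for the reference process.} A gradient diffusion has a potential $V$ which determines its bridges, and IPF conserves $V$. We prove that DSB changes $V$ on the slow time scale $s=n\gamma$, according to
\[
\partial_sV=2(\Delta+\nabla\log\rho\cdot\nabla)(V-|v|^2),
\]
where $\rho$ and $v$ are the density and the velocity of the SB with potential $V$ (Theorem~\ref{th:main}). This limit differs from the Sinkhorn flows of \cite{berman,deb,karimi}. Those describe how the marginals approach their targets for a fixed cost. Here the marginals have already converged and the cost moves.

\textbf{Error bounds for the discretized algorithm.} We obtain two-sided bounds on the error of the coupling in terms of $n$ and $\gamma$, and we identify the equation satisfied by limits of fixed points (Theorem~\ref{th:forget}). To our knowledge, no earlier result controls the coupling produced by the time-discretized DSB iteration. The closest works are \cite[Conjecture 1]{vargas}, which proposes a heuristic bound involving powers of an unknown Lipschitz constant, and \cite{chen}, which bounds the marginal errors of an IPF with perturbed marginals. Prescribed shift and variance perturbations of bridge matching are analyzed in \cite{reu}.

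\textbf{A correction.} The source term $|v|^2$ can be cancelled using only the two networks that DSB already stores. The resulting equation obeys a maximum principle and converges exponentially to the potential of the true SB from every smooth initialization (Theorem~\ref{th:fix}). Unlike \cite{dsbm,peluchetti}, the corrected method does not sample bridges of the reference.

\smallskip\noindent\textbf{Notation.} We work on $\T=\R^d/(2\pi\mathbb{Z})^d$ with its uniform probability measure. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L^2$ norm and inner product, with a subscript $p$ when they are weighted by a density $p$. We set $L_p=\Delta+\nabla\log p\cdot\nabla$, and $\cW$ is the $1$-Wasserstein distance on $\T\times\T$. The space $\cU$ consists of the smooth functions on $[0,T]\times\T$ modulo functions of $t$ alone; norms refer to the representative with zero spatial mean. The data and prior densities are $\mu$ and $\nu$. Complete proofs are in the appendix.

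\section{Iterated Time Reversal and Schr\"odinger Bridges}

Fix $T>0$. The reference process is $\dd X_t=\nabla u^\rf_t(X_t)\dd t+\sqrt2\,\dd B_t$ with $X_0\sim\mu$. The algorithm is initialized with a drift $\nabla u^0$; in \cite{dsb} this is the reference drift. We assume the following throughout.

\medskip\noindent\textbf{A1.} \emph{The densities $\mu,\nu$ are smooth and positive on $\T$, and $u^\rf,u^0\in\cU$.}

\subsection{Discrete-Time: the DSB Recursion}

Let $\gamma=T/N$ and $t_k=k\gamma$. If $X\sim p$ and $Z$ is an independent standard Gaussian, then $X+\gamma f(X)+\sqrt{2\gamma}Z$ has density
\[
\Eu(p,f)=e^{\gamma\Delta}\big[(\mathrm{Id}+\gamma f)_\#p\big].
\]
Consider a forward chain $X_{k+1}=X_k+\gamma f_k(X_k)+\sqrt{2\gamma}Z_{k+1}$. The mean-matching loss of \cite[Proposition 3]{dsb} amounts to regressing $-f_k(X_{k+1})-\sqrt{2/\gamma}\,Z_{k+1}$ on $X_{k+1}$. By Gaussian integration by parts, its minimizer is the backward drift $-f_k+2\nabla\log p_{k+1}$. The other regression is symmetric. Hence DSB with exact regressions is the recursion, started from $f^0_k=\nabla u^0_{t_k}$,
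\begin{equation}\label{eq:dsb}
\begin{aligned}
p^n_0&=\mu,& p^n_{k+1}&=\Eu(p^n_k,f^n_k),& b^n_{k+1}&=-f^n_k+2\nabla\log p^n_{k+1},\\
q^n_N&=\nu,& q^n_k&=\Eu(q^n_{k+1},b^n_{k+1}),& f^{n+1}_k&=-b^n_{k+1}+2\nabla\log q^n_k,
\end{aligned}
\end{equation}
for $0\le k<N$. The generative model is $q^n_0$. We write $p^n_{0,N}$ and $q^n_{0,N}$ for the laws of $(X_0,X_N)$ under the two chains.

\subsection{Continuous-Time: the Quantity Conserved by IPF}

The \emph{potential} of the drift $\nabla u$ is
\[
\cV(u)=\partial_tu+\Delta u+\tfrac12|\nabla u|^2\in\cU .
\]
Its gradient is the reciprocal characteristic of \cite{clark}. Let $\mathbb W$ be the law of stationary Brownian motion with generator $\Delta$. By the Girsanov and It\^o formulas, the diffusion with drift $\nabla u$ has density $\exp(-\frac12\int_0^T\cV(u)(t,X_t)\dd t)$ with respect to $\mathbb W$, times a function of $X_0$ and a function of $X_T$. So the SB depends on the reference only through $V^\rf=\cV(u^\rf)$.

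For $V\in\cU$, let $h,\hat h>0$ solve the Schr\"odinger system (see Lemma~\ref{le:bridge})
\begin{equation}\label{eq:sys}
\partial_th+\Delta h=\tfrac12Vh,\qquad-\partial_t\hat h+\Delta\hat h=\tfrac12V\hat h,\qquad h_0\hat h_0=\mu,\qquad h_T\hat h_T=\nu .
\end{equation}
The SB between $\mu$ and $\nu$, for any reference with potential $V$, is \cite{leonard}
\begin{equation}\label{eq:Pi}
\Pi^V=\hat h_0(X_0)\,e^{-\frac12\int_0^TV(t,X_t)\dd t}\,h_T(X_T)\,\mathbb W .
\end{equation}
Its forward and backward drifts are the gradients of $u^V=2\log h$ and $w^V=2\log\hat h$. Its marginal density is $\rho^V=h\hat h$, and its current velocity \cite{nelson} is $v^V=\frac12\nabla(u^V-w^V)$. We write $\pi^V$ for its endpoint law. The plan that DSB is designed to compute is $\pi^\star=\pi^{V^\rf}$.

\section{Slow Dynamics of Diffusion Schr\"odinger Bridge}

\subsection{DSB and Its Corrected Version}

We analyze two algorithms together. The case $\theta=0$ is DSB and the case $\theta=1$ is our correction.

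\medskip\noindent\textbf{Algorithm 1.} For $n=0,1,\dots$:
\begin{enumerate}
\item Simulate $X_0\sim\mu$ and $X_{k+1}=X_k+\gamma f^n_k(X_k)+\sqrt{2\gamma}Z_{k+1}$.
\item Obtain $b^n_{k+1}$ by regressing $-f^n_k(X_{k+1})-\sqrt{2/\gamma}\,Z_{k+1}$ on $X_{k+1}$.
\item With $\zeta^n_k=\frac14|f^n_k-b^n_{k+1}|^2-V^\rf_{t_k}$, simulate $X_N\sim\nu$ and
\[
X_k=X_{k+1}+\gamma b^n_{k+1}(X_{k+1})+\theta\gamma^2\nabla\zeta^n_k(X_{k+1})+\sqrt{2\gamma}\tilde Z_k .
\]
\item Obtain $f^{n+1}_k$ by regressing $-b^n_{k+1}(X_k)-\sqrt{2/\gamma}\,\tilde Z_k$ on $X_k$.
\end{enumerate}
With exact regressions, this is \eqref{eq:dsb} with $q^n_k=\Eu(q^n_{k+1},b^n_{k+1}+\theta\gamma\nabla\zeta^n_k)$. We denote this map by $f^{n+1}=\Psi(f^n)$. We also allow small regression errors, measured in the norm $|\cdot|_\theta$, where
\[
|\xi|_0=\max_k\|\xi_k\|,\qquad|\xi|_1=\max_k\|\xi_k\|_{C^1}.
\]

\subsection{Convergence to a Nonlinear Heat Equation}

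The \emph{slow equation} is the following evolution in $\cU$:
\begin{equation}\label{eq:slow}
\partial_sV=\cG(V):=2L_{\rho^V}\big(V-(1-\theta)|v^V|^2-\theta V^\rf\big),\qquad V(0)=V^0:=\cV(u^0).
\end{equation}
For each diffusion time $t$ it is a heat equation in $(s,x)$. Different values of $t$ interact through \eqref{eq:sys}.

\begin{proposition}\label{pr:wp}
Equation \eqref{eq:slow} has a unique maximal smooth solution $V:[0,s^\star)\to\cU$, with $0<s^\star\le\infty$.
\end{proposition}

\begin{theorem}\label{th:main}
Let $\theta\in\{0,1\}$. There exist $K_0$, depending only on $d$, and $\kappa\in(0,1)$, depending only on $d$, $T$ and $\|V^0\|_\infty$, with the following property. For every $\bar s<s^\star$ there are $C,\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and every regression error is at most $\gamma^{K_0}$ in $|\cdot|_\theta$, then for all $n\le\bar s/\gamma$,
\begin{gather*}
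\max_k\big\|f^n_k-\nabla u^{V(n\gamma)}_{t_k}\big\|+\cW\big(p^n_{0,N},\pi^{V(n\gamma)}\big)+\cW\big(q^n_{0,N},\pi^{V(n\gamma)}\big)\le C(\gamma+\kappa^n),\\
\|q^n_0-\mu\|_\infty+\|p^n_N-\nu\|_\infty\le C(\gamma+\kappa^n).
\end{gather*}
\end{theorem}

\begin{proof}[Sketch of proof]
A forward Euler step followed by a backward one returns a density to itself up to order $\gamma^2$, and the defect has a closed form (Lemma~\ref{le:two}). This identifies $\cG$. The main difficulty is that $\Psi$ is applied $1/\gamma$ times and is not a contraction, so a Lipschitz bound would be useless. We prove an energy inequality showing that one linearized time reversal has norm $1+O(\gamma)$ (Lemma~\ref{le:energy}). Following Strang \cite{strang}, we then absorb the nonlinear terms by comparing with an approximate solution of high order. The proof is completed in Appendix~\ref{ap:main}.
\end{proof}

The second bound shows that the error of the generative model does not accumulate. The loss of the reference cannot be detected from the generated samples alone.

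\subsection{Forgetting of the Reference Process}

For $\theta=0$, the equilibria of \eqref{eq:slow} are the solutions in $\cU$ of
\begin{equation}\label{eq:stat}
V=|v^V|^2 .
\end{equation}
The reference does not appear in this equation.

\begin{theorem}\label{th:forget}
Let $\theta=0$ and $u^0=u^\rf$, with regressions that are exact or as accurate as in Theorem~\ref{th:main}.
\begin{enumerate}
\item[(a)] There are $s_0,C>0$ such that, for small $\gamma$ and $1\le n\le s_0/\gamma$,
\[
\cW(q^n_{0,N},\pi^\star)\le C(n\gamma+\kappa^n).
\]
\item[(b)] Suppose that the reference is Brownian ($u^\rf=0$) and that $\mu,\nu$ are not both uniform. Then $V^\rf$ does not solve \eqref{eq:stat}, and there are $s_0,c,C>0$ such that, for small $\gamma$ and $n\le s_0/\gamma$,
\[
\cW(q^n_{0,N},\pi^\star)\ge c\,n\gamma-C(\gamma+\kappa^n).
\]
\item[(c)] Let $\gamma\to0$ along a sequence, and let $f^\gamma$ be fixed points of $\Psi$ consisting of gradient fields that are bounded in every $C^m$, uniformly in $k$ and $\gamma$. Then, along a subsequence, $\max_k\|f^\gamma_k-\nabla u^V_{t_k}\|_\infty\to0$ for a solution $V$ of \eqref{eq:stat}.
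\item[(d)] There is $\delta=\delta(d,T)>0$ such that, if $\|\log\mu\|_{C^4}$, $\|\log\nu\|_{C^4}$ and $\sup_t\|V^\rf_t\|_{C^2}$ are at most $\delta$, then $s^\star=\infty$ and $\|V(s)-V^\infty\|_\infty\le Ce^{-s/2}$. Here $V^\infty$ solves \eqref{eq:stat} and is the same for all such references.
\end{enumerate}
\end{theorem}

By (a), stopping DSB after $O(\log(1/\gamma))$ iterations gives the entropic plan with error $O(\gamma\log(1/\gamma))$. By (b), stopping is necessary. For $C'\log(1/\gamma)\le n\le s_0/\gamma$ the error has exact order $n\gamma$, so a finer discretization only postpones an error of fixed size. Parts (c) and (d) describe the bridge that replaces the SB.

\subsection{Convergence of the Corrected Algorithm}

\begin{theorem}\label{th:fix}
Let $\theta=1$ and let $u^0\in\cU$ be arbitrary. Then $s^\star=\infty$, and there are $C_0,c_0>0$ with the following property. For every $\bar s<\infty$ there is $C$ such that, under the conditions of Theorem~\ref{th:main} and for all $n\le\bar s/\gamma$,
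\[
\max_k\big\|f^n_k-\nabla u^{V^\rf}_{t_k}\big\|+\cW(q^n_{0,N},\pi^\star)\le C_0e^{-c_0n\gamma}\|V^0-V^\rf\|_\infty+C(\gamma+\kappa^n).
\]
\end{theorem}

With the usual initialization the first term vanishes. The error then stays of order $\gamma$ over the range in which the error of DSB grows to order one. With any other initialization, the numerical diffusion that caused forgetting removes the initial error.

\section{Examples}

\paragraph{A reference that is already the solution.} Let $\mu=\nu$ be non-uniform and $u^0=u^\rf=\log\mu$. The reference is a stationary Langevin diffusion and is its own SB, so IPF does not move. Here $v^{V^\rf}=0$, and $V^\rf=2\Delta\sqrt\mu/\sqrt\mu$ is not constant. Hence DSB leaves the solution, with $\partial_sV(0)=2L_\mu V^\rf\ne0$. For the corrected algorithm, $V(s)=V^\rf$ for all $s$.

\paragraph{Gaussian marginals.} This example is outside A1 and is only an illustration. On $\R$, a bridge with marginals $\mathrm N(0,\sigma_t^2)$ and linear drift has $v=(\sigma'/\sigma)x$ and $V=\frac12(\sigma''/\sigma+\sigma^{-4})x^2$. The Brownian SB satisfies $\sigma''=-\sigma^{-3}$, whereas \eqref{eq:stat} reads $\sigma''=-\sigma^{-3}+2\sigma'^2/\sigma$. The extra term is small when the variance is nearly constant, which suggests that tests with equal variances are insensitive to the effect.

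\section{Discussion}

DSB has two time scales. It performs IPF during the first $O(\log(1/\gamma))$ iterations, and over $1/\gamma$ iterations it changes the problem being solved. This change is a heat flow with an explicit source, and cancelling the source directs the flow to the correct bridge.

Our results have several limitations. They concern smooth data on a compact space and gradient references. The constants are not explicit and depend on the dimension. The tolerance $\gamma^{K_0}$ on regression errors is not optimized, and larger errors are a further source of forgetting. Theorems~\ref{th:main} and~\ref{th:fix} cover $O(1/\gamma)$ iterations, not the limit $n\to\infty$ at fixed $\gamma$. Finally, for $\theta=0$ and large data, we do not know whether \eqref{eq:slow} can blow up.

\appendix
\section{Organization of the appendix}

Appendix~\ref{ap:not} fixes conventions. Appendix~\ref{ap:slow} studies the Schr\"odinger system and proves Proposition~\ref{pr:wp}. Appendix~\ref{ap:exp} expands one iteration in powers of $\gamma$ and constructs approximate solutions. Appendix~\ref{ap:stab} proves the energy inequality. Theorem~\ref{th:main} is proved in Appendix~\ref{ap:main}, and Theorems~\ref{th:forget} and~\ref{th:fix} in Appendix~\ref{ap:cons}.

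\section{Notation}\label{ap:not}

For smooth functions, $O(\varepsilon)$ denotes $\varepsilon$ times a family that is bounded in every $C^m$. Smooth maps between spaces of smooth functions are understood as in \cite[Part I]{hamilton}. Bounded subsets of these spaces are relatively compact, so Taylor remainders of smooth maps are uniform on bounded sets.

For $r\ge0$, $X^r$ is the Banach space of continuous functions on $[0,T]\times\T$ with $\sup_t\|V_t\|_{C^r}<\infty$, where $C^r$ is the H\"older space. Potentials are taken modulo functions of $t$. On bounded time intervals,
\begin{equation}\label{eq:heat}
\|e^{t\Delta}\|_{C^r\to C^{r+\beta}}\le Ct^{-\beta/2},\qquad0\le\beta<2 .
\end{equation}

Let $p,f$ range over bounded subsets of $C^\infty$ and let $\gamma$ be small. Then $(\mathrm{Id}+\gamma f)_\#p=(p/\det(I+\gamma\nabla f))\circ(\mathrm{Id}+\gamma f)^{-1}$. This formula gives three facts.
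\begin{enumerate}
\item[(S1)] $\Eu(p,f)$ has the asymptotic expansion $e^{\gamma\Delta}\sum_j\frac{(-\gamma)^j}{j!}\nabla^j\!:\!(pf^{\otimes j})$ in powers of $\gamma$. In particular $\Eu(p,f)=p+\gamma(\Delta p-\dv(pf))+O(\gamma^2)$.
\item[(S2)] $\|\Eu(p,f)\|_{C^m}\le(1+C_m\gamma)\|p\|_{C^m}$, and $\min\Eu(p,f)\ge(1-C\gamma)\min p$ if $p\ge0$.
\item[(S3)] If $f'-f=O(\varepsilon)$, then $\Eu(p,f')-\Eu(p,f)=O(\gamma\varepsilon)$.
\end{enumerate}

\section{The Schr\"odinger system and the slow equation}\label{ap:slow}

\subsection{Dependence of the bridge on the potential}

Let $\cK_V:h_T\mapsto h_0$ and $\cK_V^*:\hat h_0\mapsto\hat h_T$ be the solution operators of the two linear equations in \eqref{eq:sys}. Define the Sinkhorn map, on functions modulo constants, by
\[
\Sigma(V,g)=2\log\frac{\nu}{\cK_V^*(\mu/\cK_Ve^{g/2})}.
\]
Since $\int h_t\hat h_t$ is constant, the fixed points $g$ of $\Sigma(V,\cdot)$ correspond to the solutions of \eqref{eq:sys}, through $h_T=e^{g/2}$. The next lemma combines the contraction argument of \cite{cgp} with the implicit function theorem, as in \cite{carlier}.

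\begin{lemma}\label{le:bridge}
Let $r\ge0$.
\begin{enumerate}
\item[(a)] $D_g\Sigma(V,g)$ contracts the oscillation by a factor $\kappa<1$ depending only on $d$, $T$ and $\|V\|_\infty$. It is bounded from $C^0/\R$ to $C^{r+3/2}/\R$, uniformly in $g$ and for $V$ in bounded subsets of $X^r$.
\item[(b)] $\Sigma(V,\cdot)$ has a unique fixed point $g^V$. The map $V\mapsto(u^V,w^V)$ is smooth from $X^r$ to $(X^{r+3/2})^2$, and it is bounded and Lipschitz on bounded sets. It is jointly smooth in $V$ and $\log\mu,\log\nu\in C^{r+3/2}$. It is also smooth from $\cU$ to $\cU^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Duhamel's formula reads $h_t=e^{(T-t)\Delta}h_T-\frac12\int_t^Te^{(t'-t)\Delta}(V_{t'}h_{t'})\dd t'$. By \eqref{eq:heat}, its series solution defines an analytic map $(V,h_T)\mapsto h$ from $X^r\times C^{r+3/2}$ to $X^{r+3/2}$, whose derivatives are bounded on bounded sets. Applying the formula on finitely many successive subintervals shows that $\cK_V$ is bounded from $C^0$ to $C^{r+3/2}$. The same statements hold for $\hat h$ and $\cK^*_V$. By the Feynman--Kac formula, the kernel of $\cK_V$ lies between constants $0<k_-<k_+$ depending only on $d$, $T$ and $\|V\|_\infty$.

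Normalize $h_T=e^{g/2}$ to have integral one. Then $\hat h_0=\mu/\cK_Vh_T$ and $\hat h_T$ are bounded above and below, uniformly in $g$. Hence $\Sigma(V,g)$ is bounded in $C^{r+3/2}$. Moreover,
\[
D_g\Sigma(V,g)y=\frac{\cK_V^*(\hat h_0y_0)}{\cK_V^*\hat h_0},\qquad y_0=\frac{\cK_V(h_Ty)}{\cK_Vh_T}.
\]
This is a product of two Markov operators. The kernel of $y\mapsto y_0$ is at least $(k_-/k_+)h_T$, and the other operator is bounded from $C^0$ to $C^{r+3/2}$. This proves (a), with $\kappa=1-k_-/k_+$.

By (a), $\Sigma(V,\cdot)$ is a contraction of $C^0/\R$. Also $(I-D_g\Sigma)^{-1}=I+D_g\Sigma\sum_{j\ge0}(D_g\Sigma)^j$ is uniformly bounded on $C^{r+3/2}/\R$. The implicit function theorem gives the assertions of (b) in $X^r$. Time derivatives of $h$ and $\hat h$ are obtained from \eqref{eq:sys}, which gives smoothness on $\cU$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:wp}}

We prove two additional facts for later use.
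\begin{enumerate}
\item[(W1)] If $s^\star<\infty$, then $V(s)$ is unbounded in $X^2$ as $s\to s^\star$.
\item[(W2)] For smooth data $W(0)$ and $F$, the equation $\partial_sW=D\cG(V(s))W+F(s)$ has a smooth solution on every interval $[0,s']\subset[0,s^\star)$.
\end{enumerate}
Write $\cG(V)=2\Delta V+\cN(V)$, where
\[
\cN(V)=2\nabla\log\rho^V\cdot\nabla V-2L_{\rho^V}\big((1-\theta)|v^V|^2+\theta V^\rf\big).
\]
Let $r\ge2$. If $V\in X^r$, then $\nabla\log\rho^V$ and $v^V$ belong to $X^{r+1/2}$ by Lemma~\ref{le:bridge}. So $\cN:X^r\to X^{r-3/2}$ is smooth, and Lipschitz on bounded sets. In the equation
\begin{equation}\label{eq:mild}
V(s)=e^{2s\Delta}V^0+\int_0^se^{2(s-s')\Delta}\cN(V(s'))\dd s',
\end{equation}
the singularity $(s-s')^{-3/4}$ is integrable. The contraction principle gives a unique maximal solution in $X^2$, which satisfies (W1).

If $V$ is bounded in $X^r$ on a compact interval, then \eqref{eq:mild} and \eqref{eq:heat} bound it in $X^{r+1/4}$. Hence $V$ is smooth in $x$. Suppose that $V$ is $C^j$ in $t$ with values in $C^\infty(\T)$, continuously in $s$; this holds for $j=0$. By \eqref{eq:sys}, $\rho^V$ and $v^V$ are then $C^{j+1}$ in $t$. For fixed $t$, \eqref{eq:slow} is a linear parabolic equation in $(s,x)$ whose coefficients, source and initial value are $C^{j+1}$ in the parameter $t$. Thus $V$ is $C^{j+1}$ in $t$. By induction $V$ is continuous with values in $\cU$, and it is smooth in $s$ because $\cG$ is smooth.

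The same argument proves (W2). Indeed, $D\cN(V(s))$ is bounded from $X^r$ to $X^{r-3/2}$, and the variations of $\rho^V$ and $v^V$ have one more time derivative than $W$. \qed

\section{Expansion of the algorithm}\label{ap:exp}

\subsection{One step forward and one step back}

\begin{lemma}\label{le:two}
Let $\log P,u,\dot u,\zeta$ range over bounded subsets of $C^\infty(\T)$. Put $f=\nabla u$ and $b=-f+2\nabla\log P$. Then
\[
\Eu\big(\Eu(P,f+\gamma\nabla\dot u),\,b+\gamma\nabla\zeta\big)=P-\gamma^2PL_P\Big(\dot u+\Delta u+\tfrac12|f|^2-\tfrac14|f-b|^2+\zeta\Big)+O(\gamma^3).
\]
\end{lemma}

\begin{proof}
Let $\cA_fp=-\dv(pf)$, so that $\cA_f$ is the adjoint of $f\cdot\nabla$. For a gradient field $f$ we have $f^{\otimes2}\!:\!\nabla^2=(f\cdot\nabla)^2-\frac12\nabla|f|^2\cdot\nabla$. So, by (S1), the left-hand side agrees to second order with the formal series
\[
e^{\gamma\Delta}e^{\gamma\cA_b}e^{\gamma\Delta}e^{\gamma\cA_f}P+\gamma^2\cA_{\nabla\phi}P,\qquad\phi=\dot u+\zeta-\tfrac14(|f|^2+|b|^2).
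\]
Let $\mathcal M=\Delta+\cA_{\nabla\log P}$. For any function $\varphi$ we have $\mathcal M(P\varphi)=PL_P\varphi=-\cA_{\nabla\varphi}P$, and in particular $\mathcal MP=0$. The four generators $\Delta,\cA_b,\Delta,\cA_f$ sum to $2\mathcal M$. Their ordered commutators sum to $2[\Delta,\cA_f]+[\cA_b,\cA_f]=2[\mathcal M,\cA_f]$. The product of exponentials applied to $P$ is therefore, to second order,
\[
P+\gamma^2\mathcal M\cA_fP=P-\gamma^2PL_P(\Delta u+f\cdot\nabla\log P).
\]
We conclude by adding $-\gamma^2PL_P\phi$ and using $\nabla\log P=(f+b)/2$.
\end{proof}

\subsection{One iteration}

We use the coordinates $(V,g)=(\cV(u),u_T)$ on $\cU$. They define a diffeomorphism onto $\cU\times(C^\infty(\T)/\R)$. Its inverse is $u=2\log h$, where $h$ solves the first equation of \eqref{eq:sys} with $h_T=e^{g/2}$. Write $[u]=(\nabla u_{t_k})_{k<N}$.

\begin{lemma}\label{le:cons}
For every $K\ge2$ there is a smooth map $\Phi_\gamma:\cU\to\cU$, polynomial in $\gamma$, with the following properties.
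\begin{enumerate}
\item[(a)] Uniformly for $u$ in bounded sets, $\Psi([u])=[\Phi_\gamma(u)]+O(\gamma^K)$. The quantities $\log p_k$, $\log q_k$, $b_k$ computed from $[u]$ are $O(1)$. If $u=u^V+O(\varepsilon)$ with $V$ bounded, they equal $\log\rho^V_{t_k}$, $\log\rho^V_{t_k}$, $\nabla w^V_{t_k}$ up to $O(\gamma+\varepsilon)$.
\item[(b)] In coordinates, $\Phi_\gamma(V,g)=\big(V+\gamma G(\gamma,V,g),\,\Sigma(\gamma,V,g)\big)$ with smooth maps satisfying
\[
\Sigma(0,V,g)=\Sigma(V,g),\qquad G(0,V,g^V)=\cG(V).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=e^{\gamma\partial_t}$. Define formal power series in $\gamma$, with smooth coefficients on $[0,T]\times\T$, by
\begin{gather*}
P:=\tau p=\Eu(p,\nabla u),\quad p|_{t=0}=\mu,\qquad w=-u+2\log P,\qquad\zeta=\tfrac14|\nabla u-\nabla w|^2-V^\rf,\\
\tilde b=\nabla w+\theta\gamma\nabla\zeta,\qquad q=\Eu(\tau q,\tilde b),\quad q|_{t=T}=\nu,\qquad u'=u+2\log(q/P).
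\end{gather*}
By (S1), the equation for $p$ at order $\gamma^{j+1}$ is a Fokker--Planck equation for its $j$-th coefficient, with a source depending on the earlier coefficients. The same holds for $q$, backward in time. The leading coefficients are positive. So all the series are well defined and their coefficients depend smoothly on $u$. Let $\Phi_\gamma(u)$ be $u'$ truncated after order $K$.

By Taylor's formula and (S1), the truncated series satisfy each step of the exact recursion on the grid up to $O(\gamma^{K+1})$, with $\nabla w_{t_k}$ in place of $b_{k+1}$. By (S2) and (S3), these errors add up to $O(\gamma^K)$, first in the forward pass and then in the backward pass. For $u=u^V$, the leading coefficients of $p,q,w$ are $\rho^V,\rho^V,w^V$. This proves (a).

For (b), let $\mathcal D=\partial_t+\Delta+\nabla u\cdot\nabla$ and $r=q/P$. Expanding the square in $\cV$ gives
\begin{equation}\label{eq:Vr}
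\cV(u')=\cV(u)+2\mathcal Dr/r .
\end{equation}
Let $p^{(0)}$ be the leading coefficient of $p$. Its Fokker--Planck equation and the identity $\tilde b=-\nabla u+2\nabla\log p^{(0)}+O(\gamma)$ give, for any series $\varphi$,
\begin{equation}\label{eq:back}
\Eu(\tau(\varphi P),\tilde b)=\varphi P+\gamma p^{(0)}\mathcal D\varphi+O(\gamma^2).
\end{equation}
Taking $\varphi=r$ shows that $\mathcal Dr=O(\gamma)$, so $\Phi_0$ preserves $V$. Also $p^{(0)}=h\hat h$, where $h=e^{u/2}$ and $\hat h$ solves its equation in \eqref{eq:sys} with $\hat h_0=\mu/h_0$. Hence $\Phi_0(u)_T=g+2\log(\nu/p^{(0)}_T)=\Sigma(V,g)$.

Now let $u=u^V$ and $\rho=\rho^V$. Then $r=1+\gamma\varphi$ for a series $\varphi$. Since $\Eu$ is linear in the density,
\[
P+\gamma\varphi P=\Eu(\tau P,\tilde b)+\gamma\Eu(\tau(\varphi P),\tilde b).
\]
We have $\tau P=\Eu(P,\tau\nabla u)$. So Lemma~\ref{le:two} applies to the first term on the right, with $\dot u=\partial_tu+O(\gamma)$, and \eqref{eq:back} applies to the second. The terms of order $\gamma^2$ give
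\[
\mathcal D\varphi=L_\rho\big(V-|v^V|^2+\theta(|v^V|^2-V^\rf)\big)+O(\gamma).
\]
By \eqref{eq:Vr}, $G(0,V,g^V)=\cG(V)$.
\end{proof}

\subsection{Approximate solutions of arbitrary order}

The next construction is the classical expansion with an initial layer from singular perturbation theory \cite{omalley}.

\begin{lemma}\label{le:app}
Let $K\ge2$ and $\bar s<s^\star$. For small $\gamma$ there are $\hat u^n\in\cU$ such that $\hat u^0=u^0$ and, uniformly in $n\le\bar s/\gamma$,
\[
\hat u^n=u^{V(n\gamma)}+O(\gamma+\kappa^n),\qquad\Psi([\hat u^n])=[\hat u^{n+1}]+O(\gamma^K).
\]
\end{lemma}

\begin{proof}
Fix $s'\in(\bar s,s^\star)$. A \emph{slow term} has the form $\bar y(n\gamma)$ with $\bar y$ smooth on $[0,s']$. A \emph{fast term} is a sequence $\tilde y^n=O(\lambda^n)$, for some $\lambda<1$, that does not depend on $\gamma$. We seek the coordinates $z^n=(\hat V^n,\hat g^n)$ of $\hat u^n$ as a polynomial in $\gamma$ whose coefficients are sums of a slow and a fast term. Write $z^n=\bar z(\gamma,n\gamma)+\tilde z^n(\gamma)$.

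If $F$ is smooth, then $F(\gamma,z^n)$ has an expansion of the same type to any order. Indeed,
\[
F(\gamma,\bar z(\gamma,s)+\tilde z^n(\gamma))-F(\gamma,\bar z(\gamma,s))
\]
is $O(\lambda^n)$ together with all its derivatives in $(\gamma,s)$. We expand it at $(0,0)$ and put $s=n\gamma$. The resulting powers of $n$ are absorbed by increasing $\lambda$. Therefore the residuals
\[
R_V^n=\hat V^{n+1}-\hat V^n-\gamma G(\gamma,z^n),\qquad R_g^n=\hat g^{n+1}-\Sigma(\gamma,z^n)
\]
have such expansions. We show by induction on $j\ge1$ that we can keep $z^0=(V^0,u^0_T)$ and achieve:

\smallskip
$(\mathrm H_j)$ \emph{$R_V$ and $R_g$ have no terms of order less than $j$, and $R_V$ has no slow term of order $j$.}
\smallskip

Let $g_\circ^0=u^0_T$ and $g_\circ^{n+1}=\Sigma(V^0,g_\circ^n)$. By Lemma~\ref{le:bridge}, $g_\circ^n-g^{V^0}=O(\kappa^n)$. By Lemma~\ref{le:cons}(b) and \eqref{eq:slow}, $(\mathrm H_1)$ holds for
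\[
z^n=\big(V(n\gamma),\ g^{V(n\gamma)}+g_\circ^n-g^{V^0}\big).
\]

Assume $(\mathrm H_j)$. Denote the slow and fast terms of order $i$ of the residuals by $\bar R_{\cdot,i}$ and $\tilde R_{\cdot,i}$. Add $\gamma^j\big(\bar V(n\gamma)+\tilde V^n,\ \bar g(n\gamma)+\tilde g^n\big)$ to $z^n$. Terms quadratic in this correction have order at least $j+1$ in $R_g$ and $j+2$ in $R_V$. So $(\mathrm H_{j+1})$ holds provided that
\begin{align*}
\tilde V^{n+1}-\tilde V^n&=-\tilde R^n_{V,j},& (I-D_g\Sigma)\bar g&=D_V\Sigma\,\bar V-\bar R_{g,j},\\
\partial_s\bar V&=D_VG\,\bar V+D_gG\,\bar g-\bar R_{V,j+1},&\tilde g^{n+1}&=D_g\Sigma(V^0,g_\circ^n)\tilde g^n+e^n .
\end{align*}
Here derivatives without arguments are taken at $(0,V(s),g^{V(s)})$, and $e^n$ is a fast term determined by $\tilde R^n_{g,j}$, $\tilde V^n$, $\bar V(0)$ and $\bar g(0)$.

We solve these four equations in turn. Take $\tilde V^n=\sum_{i\ge n}\tilde R^i_{V,j}$. The second equation gives $\bar g=(D_Vg^V)\bar V$ plus a known smooth function of $s$. The third then has the form (W2), and we solve it with $\bar V(0)=-\tilde V^0$. We solve the fourth with $\tilde g^0=-\bar g(0)$. By Lemma~\ref{le:bridge}(a), $\tilde g^n$ decays geometrically in oscillation, and hence in every $C^m$. This completes the induction. The lemma follows from $(\mathrm H_K)$ and Lemma~\ref{le:cons}(a).
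\end{proof}

\section{Stability of a discrete time reversal}\label{ap:stab}

In this section $\log p$ and $f$ range over bounded subsets of $C^\infty$, and $\gamma$ is small. Constants depend only on these sets. Put
\[
P=\Eu(p,f),\qquad H=e^{\gamma\Delta},\qquad Q\psi=(H\psi)\circ(\mathrm{Id}+\gamma f),\qquad\Lambda=1-\gamma\Delta .
\]
Thus $\int pQ\psi=\int P\psi$. For smooth $\psi$, define
\begin{gather*}
A=\|\Lambda^{-1}\nabla\psi\|,\qquad B=\|\Lambda\Delta H\psi\|,\\
D(\psi)=2\ip{\psi}{Q\psi}_P-\|Q\psi\|_P^2-\|Q\psi\|_p^2-2\gamma\|Q\nabla\psi\|_p^2 .
\end{gather*}
These three quantities are unchanged when a constant is added to $\psi$. If $\psi$ has mean zero and $\chi=H\psi$, then Parseval's identity gives, for every smooth vector field $z$ and $t\ge0$,
\begin{equation}\label{eq:AB}
\|\chi\|_{H^1}\le CA,\qquad\|\chi\|_{H^2}+\gamma\|\chi\|_{H^4}\le CB,\qquad|\ip{\nabla e^{t\Delta}\psi}{z}|\le A\|\Lambda z\|,
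\end{equation}
where $\|\cdot\|_{H^j}$ are the Sobolev norms. The next lemma is in the spirit of the sharp G\aa rding inequality for difference schemes \cite{lax}.

\begin{lemma}\label{le:gar}
There are $c,C>0$ such that $D(\psi)\ge c\gamma^2B^2-C\gamma^2A^2$.
\end{lemma}

\begin{proof}
Assume that $\psi$ has mean zero. We write $\approx$ for equality up to an error of at most $C\gamma^2(A^2+AB)$. Let $\psi_t=e^{t\Delta}\psi$, $r=(\mathrm{Id}+\gamma f)_\#p$ and $r_t=e^{t\Delta}r$. Then $\psi-\chi=-\int_0^\gamma\Delta\psi_t\dd t$ and $r_\gamma=P$.

\emph{Step 1: removing the drift.} Let $e=Q\psi-\chi=\gamma\int_0^1f\cdot\nabla\chi(\cdot+a\gamma f)\dd a$. Then $\|e\|_{H^j}\le C\gamma\|\chi\|_{H^{j+1}}$ for $j\le3$, and
\[
D(\psi)=D_0+2\ip{\psi-\chi}{e}_P-\|e\|_P^2,\qquad D_0=2\ip{\psi-\chi}{\chi}_P+\int(P-r)\chi^2-2\gamma\|\nabla\chi\|_r^2 .
\]
By \eqref{eq:AB}, $\|e\|_P^2\le C\gamma^2A^2$ and
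\[
|\ip{\psi-\chi}{e}_P|=\Big|\int_0^\gamma\ip{\nabla\psi_t}{\nabla(Pe)}\dd t\Big|\le\gamma A\|\Lambda\nabla(Pe)\|\le C\gamma^2AB .
\]
So $D(\psi)\approx D_0$.

\emph{Step 2: reduction to a Fourier multiplier.} Integration by parts gives
\[
D_0=2\int_0^\gamma\Big(\ip{\nabla\psi_t}{P\nabla\chi+\chi\nabla P}-\ip{\nabla\chi}{r\nabla\chi+\chi\nabla r_t}\Big)\dd t .
\]
Since $r_t=P+O(\gamma)$ for $0\le t\le\gamma$, it follows that
\[
D_0\approx2\gamma\ip{\nabla\psi}{J(P\nabla\chi+\chi\nabla P)},\qquad J=j(-\gamma\Delta),\qquad j(a)=\int_0^1(e^{-ta}-e^{-a})\dd t .
\]
We have $j(0)=0$ and $|j'|\le1$, so $\|\Lambda J(\chi\nabla P)\|\le\gamma\|\Lambda\Delta(\chi\nabla P)\|\le C\gamma B$. For frequencies $m,l\in\mathbb Z^d$ with $l\ne0$,
\[
(1+\gamma|m|^2)\,\big|j(\gamma|m|^2)-j(\gamma|l|^2)\big|\le C\gamma(1+|m-l|)^4(1+\gamma|l|^2)|l| .
\]
The Fourier coefficients of $P$ decay rapidly, so Young's convolution inequality gives $\|\Lambda[J,P]\nabla\chi\|\le C\gamma B$. By \eqref{eq:AB}, $D_0\approx2\gamma\ip{P\nabla\psi}{JH\nabla\psi}$.

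\emph{Step 3: positivity.} Let $E(a)=(e^a-1-a)/a^2=\sum_{i\ge0}a^i/(i+2)!$. Then $JH=M^2$, where $M$ is the Fourier multiplier with symbol $\sigma(\sqrt\gamma|m|)$ and $\sigma(y)=ye^{-y^2}E(y^2)^{1/2}$. Since $0\le E'\le E\le e^a$, we have
\[
|\sigma'(y)|\le(1+2y^2)e^{-y^2/2}\le C/(1+y^2).
\]
Integrating along the segment from $l$ to $m$ gives
\[
\big|\sigma(\sqrt\gamma|m|)-\sigma(\sqrt\gamma|l|)\big|\le C\sqrt\gamma\,(1+|m-l|)^3/(1+\gamma|l|^2).
\]
Hence $\|[M,P]\nabla\psi\|\le C\sqrt\gamma A$, and
\[
\ip{P\nabla\psi}{M^2\nabla\psi}\ge\|M\nabla\psi\|_P^2-C\sqrt\gamma A\|M\nabla\psi\|\ge c\|M\nabla\psi\|^2-C\gamma A^2 .
\]
Finally $E(a)\ge c(1+a)^2$, so $\|M\nabla\psi\|^2\ge c\gamma B^2$. Altogether $D(\psi)\ge\gamma^2(cB^2-CA^2-CAB)$, which implies the claim.
\end{proof}

In the next lemma, $\alpha$ and $\alpha'$ are relative perturbations of the density before and after a step. The fields $\xi$ and $\eta$ are perturbations of the drift and of its reversal. The function $\omega$ accounts for the correction term.

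\begin{lemma}\label{le:energy}
Let $\alpha,\xi,\omega$ be smooth. Define $\alpha'$ and $\eta$ by
\[
P\alpha'=\frac{\dd}{\dd\varepsilon}\Big|_{\varepsilon=0}\Eu\big(p(1+\varepsilon\alpha),\,f+\varepsilon(\xi+\gamma\nabla\omega)\big),\qquad\eta=-\xi+2\nabla\alpha' .
\]
Then
\[
\|\alpha'\|_P^2+\tfrac\gamma2\|\eta\|_P^2\le\|\alpha\|_p^2+\tfrac\gamma2\|\xi\|_p^2+C\gamma^2\big(\|\xi\|^2+\|\eta\|^2+\|\omega\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal E'$ be the left-hand side and $\mathcal E=\|\alpha\|_p^2+\frac\gamma2\|\xi\|_p^2$. For every test function $\psi$,
\[
\ip{\alpha'}{\psi}_P=\ip{\alpha}{Q\psi}_p+\gamma\ip{\xi+\gamma\nabla\omega}{Q\nabla\psi}_p .
\]
Choose $\psi=\alpha'-\gamma\dv(P\eta)/P$. Since $\nabla\alpha'=(\xi+\eta)/2$, we have $\ip{\alpha'}{\psi}_P=\mathcal E'+\frac\gamma2\ip{\xi}{\eta}_P$. The operators $\gamma\Lambda^{-1}\nabla\dv$ and $\gamma\Lambda^{-1}\nabla$ are uniformly bounded on $L^2$, so
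\begin{equation}\label{eq:A}
A\le C(\|\xi\|+\|\eta\|).
\end{equation}
With $y=2Q\nabla\psi-(P/p)\eta$, we obtain
\[
\mathcal E'=\ip{\alpha}{Q\psi}_p+\tfrac\gamma2\ip{\xi}{y}_p+\gamma^2\ip{\nabla\omega}{Q\nabla\psi}_p .
\]
Integrate the last term by parts and use \eqref{eq:AB}. This gives
\begin{equation}\label{eq:2E}
2\mathcal E'\le\mathcal E+\|Q\psi\|_p^2+\tfrac\gamma2\|y\|_p^2+C\gamma^2\|\omega\|B .
\end{equation}
We have $P/p=1+O(\gamma)$ and $\|\nabla Q\psi-Q\nabla\psi\|\le C\gamma A$. Hence
\[
\tfrac\gamma2\|y\|_p^2\le2\gamma\|Q\nabla\psi\|_p^2-2\gamma\ip{\eta}{\nabla Q\psi}_P+\tfrac\gamma2\|\eta\|_P^2+C\gamma^2(\|\eta\|^2+A^2).
\]
By the choice of $\psi$,
\[
-2\gamma\ip{\eta}{\nabla Q\psi}_P=2\ip{\alpha'-\psi}{Q\psi}_P\le\|\alpha'\|_P^2+\|Q\psi\|_P^2-2\ip{\psi}{Q\psi}_P .
\]
Substituting these two bounds in \eqref{eq:2E} yields
\[
\mathcal E'\le\mathcal E-D(\psi)+C\gamma^2\big(\|\eta\|^2+A^2+\|\omega\|B\big).
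\]
Lemma~\ref{le:gar} absorbs the term containing $B$, and \eqref{eq:A} concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

Let $K$ be an integer, chosen below in terms of $d$. Let $\hat f^n=[\hat u^n]$ be given by Lemma~\ref{le:app} on a slightly larger interval. Let $\hat p^n,\hat b^n,\hat q^n$ be computed exactly from $\hat f^n$. By Lemma~\ref{le:cons}(a), their drifts and log-densities are bounded in $C^\infty$, and
\begin{equation}\label{eq:hat}
\hat p^n_k,\ \hat q^n_k=\rho^{V(n\gamma)}_{t_k}+O(\gamma+\kappa^n),\qquad\hat b^n_k=\nabla w^{V(n\gamma)}_{t_k}+O(\gamma+\kappa^n).
\end{equation}
Write $\Psi'_n$ for the derivative of $\Psi$ at $\hat f^n$.

\emph{Step 1: linear stability.} Set $\|\xi\|_{(n)}^2=\gamma\sum_k\|\xi_k\|^2_{\hat p^n_k}$. Apply Lemma~\ref{le:energy} along the forward chain, with $\omega=0$. The initial density is fixed, so $\alpha_0=0$, and the terms in $\alpha$ telescope. The variation $\eta$ of $b$ therefore satisfies
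\[
\gamma\sum_k\|\eta_{k+1}\|^2_{\hat p^n_{k+1}}\le(1+C\gamma)\|\xi\|_{(n)}^2 .
\]
Apply the lemma again along the backward chain, with input $\eta_{k+1}$ and
\[
\omega_k=\tfrac\theta2(\hat f^n_k-\hat b^n_{k+1})\cdot(\xi_k-\eta_{k+1}).
\]
Its output is $\Psi'_n\xi$. By \eqref{eq:hat}, changing the weights from $\hat p^n$ to $\hat q^n$, and then to $\hat p^{n+1}$, costs a factor $1+C(\gamma+\kappa^n)$. Thus
\begin{equation}\label{eq:lin}
\|\Psi'_n\xi\|_{(n+1)}\le\big(1+C(\gamma+\kappa^n)\big)\|\xi\|_{(n)} .
\end{equation}
This extends to $L^2$ by density. The product of these factors over $n\le\bar s/\gamma$ is bounded.

\emph{Step 2: crude nonlinear bounds.} We claim that there is an integer $\ell=\ell(d)$ such that, for small $\gamma$ and $|\xi|_\theta\le\gamma^\ell$,
\begin{equation}\label{eq:crude}
|\Psi(\hat f^n+\xi)-\Psi(\hat f^n)-\Psi'_n\xi|_\theta\le\gamma^{-\ell}|\xi|_\theta^2,\qquad|\Psi'_n\xi-\xi|_\theta\le\gamma^{-\ell}|\xi|_0 .
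\end{equation}
We also claim that regression errors of size $\varepsilon\le\gamma^\ell$ change the output of the iteration by at most $\gamma^{-\ell}\varepsilon$ in $|\cdot|_\theta$, and that all marginals then differ from $\hat p^n_k,\hat q^n_k$ by at most $\gamma^{-\ell}(|\xi|_\theta+\varepsilon)$ in $C^2$.

Let $\Gamma$ be the heat kernel at time $\gamma$. For arbitrary drifts and $k\ge1$,
\[
p_k(x_k)=\int\mu(x_0)\prod_{i<k}\Gamma\big(x_{i+1}-x_i-\gamma f_i(x_i)\big)\dd x_{0:k-1}.
\]
Differentiate $j\in\{1,2\}$ times in the direction $\xi$ and at most twice in $x_k$. This produces at most $N^2$ terms. In each term, bound by their suprema the last kernel, the differentiated kernels, and the kernels immediately preceding them. These suprema are at most a fixed power of $1/\gamma$, and the other kernels integrate to one. So the $j$-th derivative of $p_k$ is bounded in $C^2$ by $\gamma^{-\ell'}|\xi|_0^j$, with $\ell'=\ell'(d)$. The same holds for $q_k$ as a function of the drift used to simulate it.

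The remaining operations are $p\mapsto\nabla\log p$, near densities that are bounded below, and the quadratic map $(f,b)\mapsto b+\theta\gamma\nabla\zeta$, which is bounded from $|\cdot|_\theta$ to $|\cdot|_0$. Composing them proves all the claims except the second inequality in \eqref{eq:crude}. For that one, write $\delta p,\delta q$ for the first variations, so that
\[
(\Psi'_n\xi-\xi)_k=2\nabla\big(\delta q_k/\hat q^n_k-\delta p_{k+1}/\hat p^n_{k+1}\big).
\]
The only derivative of $\xi$ in this expression occurs through $\nabla\omega$. It is integrated against a smooth density and a heat kernel, so it can be removed by an integration by parts.

\emph{Step 3: comparison.} Take $K=3\ell+8$ and $K_0=K+\ell$. Let $e^n=f^n-\hat f^n$, so that $e^0=0$. Suppose that $|e^i|_\theta\le\gamma^{2\ell+4}$ for all $i\le n$. By Step 2 and Lemma~\ref{le:app},
\[
e^{i+1}=\Psi'_ie^i+\varrho^i,\qquad|\varrho^i|_\theta\le C\gamma^K\qquad(i\le n).
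\]
By \eqref{eq:lin}, $\|e^i\|_{(i)}\le C\gamma^{K-1}$, and hence $|e^i|_0\le C\gamma^{K-2}$. Summing the increments and using \eqref{eq:crude},
\[
|e^{n+1}|_\theta\le\sum_{i\le n}\big(\gamma^{-\ell}|e^i|_0+|\varrho^i|_\theta\big)\le C\gamma^{K-\ell-3}=C\gamma^{2\ell+5}.
\]
For small $\gamma$ the induction closes. So $|e^n|_\theta\le\gamma^{2\ell+4}$ for all $n\le\bar s/\gamma$.

\emph{Step 4: conclusion.} The bound on the drifts follows from Lemma~\ref{le:app}. The bound on the marginals follows from Step 2 and \eqref{eq:hat}. The relative entropy of the Euler chain with drift $\hat f^n$ with respect to the one with drift $f^n$ is at most $\frac14\|e^n\|_{(n)}^2$. By Pinsker's inequality their laws are within $C\gamma$ in total variation. Couple the former chain synchronously with the diffusion $\Pi^{V(n\gamma)}$. The Euler scheme has strong order one for additive noise and smooth drift \cite[Chapter 10]{kp}, and the drifts differ uniformly by $O(\gamma+\kappa^n)$. Gr\"onwall's lemma gives the bound for $p^n_{0,N}$. The same argument, with the backward drifts and \eqref{eq:hat}, gives the bound for $q^n_{0,N}$. \qed

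\section{Study of the slow equation}\label{ap:cons}

By \eqref{eq:Pi} and Lemma~\ref{le:bridge}, the drift $\nabla u^V$ and the density of $\pi^V$ depend smoothly on $V\in X^0$ in the supremum norm. They are Lipschitz on bounded sets.

\subsection{Proof of Theorem~\ref{th:forget}}

\emph{(a)} This follows from Theorem~\ref{th:main}, since $\|V(s)-V^\rf\|_\infty\le Cs$.

\smallskip\noindent\emph{(b)} Let $\rho,v,h$ be associated with the potential $V=0$. Then $V(s)=sV_1+O(s^2)$, where $V_1=-2L_\rho|v|^2$.

We first show that $V_1\ne0$ in $\cU$. Otherwise $L_{\rho_t}|v_t|^2$ is constant in $x$ for each $t$. It integrates to zero against $\rho_t$, so it vanishes, and $|v_t|^2$ is constant in $x$. A gradient field on $\T$ has a zero, so $v=0$. Since $\partial_t\rho=-\dv(\rho v)$, we get $\rho_t=\mu=\nu$, and $h_t$ is a multiple of $\sqrt\mu$. The equation $\partial_th+\Delta h=0$ then makes $\sqrt\mu$ a positive eigenfunction of $\Delta$, hence a constant. This case is excluded. In particular $V=0$ does not solve \eqref{eq:stat}.

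Next we show that the derivative of $\pi^{V(s)}$ at $s=0$ is nonzero. If it vanished, differentiating \eqref{eq:Pi} would give continuous functions $a_0,a_T$ with
\[
\E_{\mathbb W}\Big[\int_0^TV_1(t,X_t)\dd t\ \Big|\ X_0,X_T\Big]=a_0(X_0)+a_T(X_T).
\]
Fix $m\in\mathbb Z^d\setminus\{0\}$ and an integer $j\ge0$. Multiply by $e^{-\mathrm i(1-j)m\cdot X_0-\mathrm ijm\cdot X_T}$, take expectations, and multiply by $e^{j^2|m|^2T}$. In terms of Fourier coefficients, we obtain
\[
\int_0^T\widehat{V_1}(t,m)\,e^{(2j-1)|m|^2t}\dd t=\widehat{a_0}(m)+\widehat{a_T}(m)\,e^{(2j-1)|m|^2T}.
\]
By the Weierstrass theorem, the functions $e^{(2j-1)|m|^2t}$ span a dense subspace of $C([0,T])$. So the measure $\widehat{V_1}(t,m)\dd t$ is supported on $\{0,T\}$, and therefore vanishes. As this holds for every $m\ne0$, it contradicts $V_1\ne0$.

Consequently there is a $1$-Lipschitz function $\varphi$ such that $\int\varphi\,\dd(\pi^{V(s)}-\pi^\star)\ge cs$ for $0\le s\le s_0$. Theorem~\ref{th:main} gives (b).

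\smallskip\noindent\emph{(c)} Write $f^\gamma_k=\nabla u_k$ with $u_k$ of mean zero. By (S1) and (S2), $\log p_k=O(1)$ and $p_{k+1}-p_k=O(\gamma)$. At a fixed point $\nabla\log(q_k/p_{k+1})=0$, so $q_k=p_{k+1}$. Hence $p_N=q_{N-1}=\nu+O(\gamma)$ and, for $k\le N-2$,
\[
p_{k+1}=\Eu\big(\Eu(p_{k+1},\nabla u_{k+1}),b_{k+1}\big).
\]
To first order in $\gamma$, this says that $L_{p_{k+1}}(u_{k+1}-u_k)=O(\gamma)$. By elliptic regularity, $\dot u_k:=(u_{k+1}-u_k)/\gamma$ is $O(1)$. Lemma~\ref{le:two} and elliptic regularity then give, modulo constants,
\[
\dot u_k+\Delta u_k+\tfrac12|\nabla u_k|^2-|\nabla u_k-\nabla\log p_{k+1}|^2=O(\gamma).
\]
By the Arzel\`a--Ascoli theorem, the piecewise linear interpolations of $u_k$ and $p_k$ converge along a subsequence, uniformly in $t$ in every $C^m$. The limit $p$ solves the Fokker--Planck equation with the limiting drift $\nabla u$, and $p_0=\mu$, $p_T=\nu$. Moreover $V:=\cV(u)=|\nabla u-\nabla\log p|^2$ modulo functions of $t$. These two equations make $u$ and $p$ smooth in $t$. By uniqueness in Lemma~\ref{le:bridge}, $u=u^V$ and $p=\rho^V$. So $V$ solves \eqref{eq:stat}.

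\smallskip\noindent\emph{(d)} On functions of mean zero,
\[
\|e^{2s\Delta}\|_{C^2\to C^2}\le C_1e^{-s},\qquad\|e^{2s\Delta}\|_{C^{1/2}\to C^2}\le C_1s^{-3/4}e^{-s}.
\]
For $V=0$ and uniform marginals, $\nabla\log\rho^V=v^V=0$. Every term of $\cN$ is at least quadratic in $(\nabla V,\nabla\log\rho^V,v^V)$. By the joint smoothness in Lemma~\ref{le:bridge}, on the ball of radius $2C_1\delta$ the map $\cN:X^2\to X^{1/2}$ has size at most $C\delta^2$ and Lipschitz constant at most $C\delta$.

For small $\delta$, \eqref{eq:mild} keeps $V(s)$ in this ball, so $s^\star=\infty$ by (W1). The map $V\mapsto\int_0^\infty e^{2s\Delta}\cN(V)\dd s$ is a contraction of the ball and does not involve the reference. Its fixed point $V^\infty$ satisfies $\cG(V^\infty)=0$, and hence \eqref{eq:stat}. It is smooth, since the right-hand side of \eqref{eq:stat} gains regularity in $x$ and in $t$. Finally, by \eqref{eq:mild}, the quantity $m(s)=\sup_{s'\le s}e^{s'/2}\|V(s')-V^\infty\|_{X^2}$ satisfies $m(s)\le C\delta+C\delta\,m(s)$. So it is bounded. \qed

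\subsection{Proof of Theorem~\ref{th:fix}}

For each $t$, the function $W=V-V^\rf$ solves $\partial_sW=2\Delta W+2\nabla\log\rho^V\cdot\nabla W$. By the maximum principle, $V$ is bounded in $X^0$ on $[0,s^\star)$. By Lemma~\ref{le:bridge} with $r=0$, $\nabla\log\rho^V$ is then bounded in $X^{1/2}$, uniformly in $s$. Duhamel's formula, \eqref{eq:heat} and Gr\"onwall's lemma bound $W$ in $X^1$ on bounded intervals. Two more applications of Duhamel's formula bound it in $X^{3/2}$ and then in $X^2$. By (W1), $s^\star=\infty$.

For fixed $t$, the evolution of $W$ from $s$ to $s+1$ is the transition operator of a diffusion on $\T$ whose drift is bounded uniformly in $s$ and $t$. By Girsanov's theorem and the Cauchy--Schwarz inequality, this operator gives any set of measure at least $1/2$ a probability at least $c>0$, from every starting point. Applying this to a set or to its complement shows that any two of its transition probabilities are within $1-c$ in total variation. So it contracts the oscillation by the factor $1-c$, and
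\[
\|V(s)-V^\rf\|_\infty\le Ce^{-c_0s}\|V^0-V^\rf\|_\infty\qquad\text{for all }s\ge0 .
\]
The result follows from Theorem~\ref{th:main} and the Lipschitz dependence of $\nabla u^V$ and $\pi^V$ on $V$. \qed

\begin{thebibliography}{99}
\bibitem{berman} R.~J. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge--Amp\`ere equations. \emph{Numer. Math.}, 145, 2020.
\bibitem{carlier} G.~Carlier and M.~Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.}, 52, 2020.
\bibitem{chen} Y.~Chen, W.~Deng, et al. Provably convergent Schr\"odinger bridge with applications to probabilistic time series imputation. \emph{ICML}, 2023. arXiv:2305.07247.
\bibitem{cgp} Y.~Chen, T.~Georgiou and M.~Pavon. Entropic and displacement interpolation: a computational approach using the Hilbert metric. \emph{SIAM J. Appl. Math.}, 76, 2016.
\bibitem{clark} J.~M.~C. Clark. A local characterization of reciprocal diffusions. In \emph{Applied Stochastic Analysis}, 1991.
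\bibitem{dsb} V.~De Bortoli, J.~Thornton, J.~Heng and A.~Doucet. Diffusion Schr\"odinger bridge with applications to score-based generative modeling. \emph{NeurIPS}, 2021. arXiv:2106.01357.
\bibitem{deb} N.~Deb, Y.-H. Kim, S.~Pal and G.~Schiebinger. Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm. Preprint, 2023.
\bibitem{cat} D.~L. Fernandes, F.~Vargas, C.~H. Ek and N.~D.~F. Campbell. Shooting Schr\"odinger's cat. \emph{Symposium on Advances in Approximate Bayesian Inference}, 2021.
\bibitem{greco} G.~Greco, M.~Noble, G.~Conforti and A.~Durmus. Non-asymptotic convergence bounds for Sinkhorn iterates and their gradients: a coupling approach. \emph{COLT}, 2023. arXiv:2304.06549.
\bibitem{hamilton} R.~S. Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.}, 7, 1982.
\bibitem{karimi} M.~R. Karimi, Y.-P. Hsieh and A.~Krause. Sinkhorn flow as mirror flow: a continuous-time framework for generalizing the Sinkhorn algorithm. \emph{AISTATS}, 2024.
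\bibitem{kp} P.~E. Kloeden and E.~Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem{lax} P.~D. Lax and L.~Nirenberg. On stability for difference schemes; a sharp form of G\aa rding's inequality. \emph{Comm. Pure Appl. Math.}, 19, 1966.
\bibitem{leonard} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34, 2014.
\bibitem{nelson} E.~Nelson. \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.
\bibitem{omalley} R.~E. O'Malley. \emph{Singular Perturbation Methods for Ordinary Differential Equations}. Springer, 1991.
\bibitem{peluchetti} S.~Peluchetti. Diffusion bridge mixture transports, Schr\"odinger bridge problems and generative modeling. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{reu} T.~Reu, M.~Bronstein and F.~Vargas. Diffusion Schr\"odinger bridge matching: when resampling fails. 2026.
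\bibitem{dsbm} Y.~Shi, V.~De Bortoli, A.~Campbell and A.~Doucet. Diffusion Schr\"odinger bridge matching. \emph{NeurIPS}, 2023. arXiv:2303.16852.
\bibitem{strang} G.~Strang. Accurate partial difference methods II: non-linear problems. \emph{Numer. Math.}, 6, 1964.
\bibitem{vargas} F.~Vargas, P.~Thodoroff, N.~D. Lawrence and A.~Lamacraft. Solving Schr\"odinger bridges via maximum likelihood. arXiv:2106.02081, 2021.
\end{thebibliography}

\end{document}
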